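# Group-Affine Models with Equivariant Bearing Outputs Exist Exactly When the Camera Stays on an Algebraic Surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard symmetries for Visual Simultaneous Localisation and Mapping (VSLAM) make either the kinematics group affine or the bearing outputs equivariant. We determine when a finite-dimensional Lie group can do both, for static landmarks and exactly measured velocity, allowing additional states and pose-dependent output coordinates. Such a model exists on some open set of landmark positions if and only if the camera path lies on an algebraic surface. For a known surface of degree $d$, dimension $O(d^3)$ per landmark suffices. Dimension $2d+1$ is necessary when the equation of the surface generates all polynomial relations along the path. Unless the path lies in finitely many planes, the Lie algebra must contain $\mathfrak{sl}_2(\mathbb R)$, which excludes the usual SLAM groups. The construction gives an observer with the same error equation for every landmark off the surface. This equation is locally exponentially stable, up to scale, under an excitation condition on the path.

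## 1 Introduction

Two properties make a Lie group useful for observer design. Group-affine kinematics propagate the error independently of the state, and an equivariant output gives an innovation that is a function of the error. Barrau and Bonnabel [4, 5] developed the theory of systems with both properties, called *linear observed systems*.

For bearing measurements the two properties have been obtained separately. Barrau and Bonnabel [2] and Mahony and Hamel [3] use the group $\mathbf{SE}_{n+1}(3)$, on which the SLAM kinematics are group affine. Van Goor, Mahony, Hamel and Trumpf [1] report that no compatible action on bearings is known to them for that geometry, and develop the group $\mathbf{VSLAM}_n(3)$ instead. Their output is equivariant, but the unknown ranges enter their error dynamics, and their stability theorem uses range bounds and a barrier function. Mahony *et al.* [7] discuss a similar choice between symmetries for second-order kinematics. Van Goor and Mahony [6] combine group-affine bias-free inertial dynamics with equivariant bearings, retaining the landmark symmetry of [1]. Tian *et al.* [8] relate filters with different symmetries to first order, which does not transfer output equivariance. Liu and Shen [9] study the existence of linear observed systems on a given manifold with connection. Globally convergent bearing observers can be obtained by placing the measured bearing in the output matrix [10, 11], so that the error equation depends on the landmark. None of these works decides whether a larger group could have both properties.

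This paper decides the question for static landmarks and exactly measured velocity. We allow the landmark to be mapped into any finite-dimensional Lie group, and the bearing to be re-expressed using the known pose. The answer depends on the set of camera positions.

1. If the set lies on no algebraic surface, then no group has both properties, even locally (Theorem 5.2).
2. If it lies on a known algebraic surface, then an explicit matrix group has both, for all landmarks off the surface (Theorem 4.2).
3. If it does not lie in finitely many planes, then the Lie algebra of any such group contains $\mathfrak{sl}_2(\mathbb R)$ (Theorem 5.5).

Theorems 4.2, 5.2 and 5.3 also bound the dimension in terms of the degree of the surface. The positive result augments the state: the group contains a copy of the landmark space and need not act on it.

The construction uses Valiant's conversion of a computation into a determinant [12]. The matrix size $O(d^{3/2})$ in three variables is due to Boralevi *et al.* [13]. The planar case is the familiar linearity of disparity in inverse depth [14], and the quadric case uses the classical Frégier involution. The correction term follows the homography observer of Hamel *et al.* [15], and the appendix adapts Abel's elimination method from web geometry [16].

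Sections 2 and 3 fix notation and define the models. Section 4 constructs them, and Section 5 proves the lower bounds. Section 6 derives an observer, and Section 7 treats three flight paths.

## 2 Preliminaries

For $x\in\mathbb R^3$ write $\bar x=(x,1)\in\mathbb R^4$. For a unit vector $a$ write $\Pi_a=I-aa^\top$. Matrix norms are Frobenius norms. The group $\mathbf{GL}(s)$ acts on the sphere $\mathrm S^{s-1}$ by $X\cdot z=Xz/|Xz|$.

Lie groups are real and finite-dimensional, and actions are smooth left actions. Right actions, as used in [1], are covered by passing to the opposite group.

A system $\dot X=f_t(X)$ on a Lie group $\mathbf G$ is *group affine* if
$$f_t(XY)=f_t(X)Y+Xf_t(Y)-Xf_t(\mathrm{id})Y.$$
Left-invariant systems are examples. The solutions of a group-affine system have the form
$$X(t)=\Phi_t(X(0))\,b(t),\tag{1}$$
where $\Phi_t$ is an automorphism of $\mathbf G$ and $b$ is the solution starting at the identity [4, 5].

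Let $\sigma$ be a smooth map from an open subset of $\mathbb R^3$ to $\mathbf G$. Its left-trivialised derivative $\theta_p(v)=\sigma(p)^{-1}\mathrm D\sigma(p)[v]\in\mathfrak g$ satisfies the Maurer–Cartan equation
$$\partial_v\theta(w)-\partial_w\theta(v)+[\theta(v),\theta(w)]=0,\qquad v,w\in\mathbb R^3.\tag{2}$$
Conversely, every solution of (2) on a ball is the left-trivialised derivative of a smooth map.

We use three facts about real Lie algebras [17]. The quotient of a Lie algebra by its radical is isomorphic to a subalgebra. A non-compact semisimple Lie algebra contains a copy of $\mathfrak{sl}_2(\mathbb R)$. A compact one has an invariant inner product.

## 3 Problem Formulation

### 3.1 Kinematics and Output

The camera pose $P=(R,x)\in\mathbf{SE}(3)$ satisfies $\dot P=PU$, where the velocity $U$ is continuous and exactly measured. Choose the reference frame so that $P(0)=I_4$. Then $P(t)$ is known from the input. A static landmark $p$ has bearing
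$$y(t;p)=R(t)^\top\pi_{x(t)}(p),\qquad \pi_c(p):=\frac{p-c}{|p-c|}.$$
Let $C$ be the set of positions $x(t)$ over the time interval considered. Let $D\subset\mathbb R^3\setminus C$ be a non-empty open set of landmark positions.

### 3.2 Linear Observed Models

**Definition 3.1.** A *linear observed model* on $D$ consists of

- a group-affine system on a Lie group $\mathbf G$ and a smooth map $\sigma:D\to\mathbf G$,
- an action of $\mathbf G$ on a manifold $\mathcal N$ and a point $y^\circ\in\mathcal N$,
- for each $t$, an immersion $j_t$ of the open set $y(t;D)\subset\mathrm S^2$ into $\mathcal N$,

such that, for every $p\in D$, the solution with $X(0)=\sigma(p)$ satisfies
$$X(t)\cdot y^\circ=j_t(y(t;p))\quad\text{for all }t.$$
All these data may depend on the input signal $U$. The *dimension* of the model is $\dim\mathbf G$.

Models for $n$ landmarks are obtained by taking products. Conversely, suppose that a group acts transitively on the $n$-landmark total space of [1], with equivariant output and a group-affine lifted system. Fix $p_2,\dots,p_n$, let $\sigma$ be a local section of the orbit map over the configurations $(I_4,p,p_2,\dots,p_n)$, and put $j_t(y)=(y,y_2(t),\dots,y_n(t))$. This is a linear observed model. The lower bounds below therefore also apply to groups that couple the landmarks and the pose.

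### 3.3 Exact Lifts

The lower bounds use only the following structure, which makes sense for any non-empty set $C\subset\mathbb R^3$.

**Definition 3.2.** An *exact lift* over $(C,D)$ is a smooth map $\sigma:D\to\mathbf G$ with the following property. For each $c\in C$ there are an action of $\mathbf G$ on a manifold $\mathcal N_c$, a point $a_c\in\mathcal N_c$, and an immersion $\iota_c:\pi_c(D)\to\mathcal N_c$ such that
$$\sigma(p)\cdot a_c=\iota_c(\pi_c(p)),\qquad p\in D.\tag{3}$$
Its dimension is $\dim\mathbf G$. No regularity in $c$ is required.

**Lemma 3.3.** *The map $\sigma$ of a linear observed model is an exact lift.*

*Proof.* Given $c\in C$, choose $t$ with $x(t)=c$ and recall (1). Take the action $(X,z)\mapsto\Phi_t(X)\cdot z$, the point $a_c=b(t)\cdot y^\circ$, and $\iota_c(u)=j_t(R(t)^\top u)$. ∎

## 4 Symmetry for Motion on a Surface

### 4.1 General Surfaces

**Lemma 4.1.** *Let $F$ be a real polynomial of degree $d\ge1$ on $\mathbb R^3$. For some $4\le s\le5(d+1)^{3/2}$ there are an $s\times s$ matrix $A(x)$ with affine entries and a polynomial vector $k(x)=(1,x_1,x_2,x_3,\dots)^\top$ such that:*

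1. *$A(x)k(x)=F(x)e_s$;*
2. *$A(x)$ is invertible whenever $F(x)\ne0$;*
3. *row $j$ of $A(x)$ is $x_je_1^\top-e_{j+1}^\top$ for $j=1,2,3$.*

*If $d\le2$, one may take $s=4$.*

*Proof.* We construct polynomials $k_1,\dots,k_{s+1}$, starting with $1,x_1,x_2,x_3$ and ending with $F$, such that
$$k_{j+1}=\sum_{l\le j}\alpha_{jl}k_l$$
with affine coefficients $\alpha_{jl}$. The first three relations are $k_{j+1}=x_jk_1$. If $d\le2$, the next step can already produce $F$.

In general, let $\ell=\lceil\sqrt{d+1}\rceil$. List the remaining powers of $x_3$ up to degree $d$. Then list the remaining monomials $x_1^ix_3^{\ell g}$ with $1\le i\le d$ and $0\le\ell g\le d$, of which there are at most $d\ell$. Each is a variable times an earlier monomial. Write
$$F=\sum_{r=0}^{\ell-1}x_3^r\sum_{j=0}^dx_2^jF_{rj},$$
where each $F_{rj}$ is a linear combination of listed monomials. Horner's rule computes the inner sums in $\ell(d+1)$ steps and the outer sum in $\ell$ steps. Hence $s\le(d+1)(2\ell+1)\le5(d+1)^{3/2}$.

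Let $A$ have entries $\alpha_{jl}$ for $l\le j$, entries $-1$ on the superdiagonal, and zeros elsewhere. Properties 1 and 3 hold by construction. If $A(x)v=0$, the first $s-1$ rows give $v=v_1k(x)$, and the last gives $v_1F(x)=0$. This proves property 2. ∎

**Theorem 4.2.** *Suppose that $F(x(t))=0$ for all $t$, where $F$ has degree $d\ge1$. Then there is a linear observed model on $D=\{F\ne0\}$ with group $\mathbf{GL}(s)$, of dimension at most $25(d+1)^3$. Its system is left invariant. Given $F$, its input and its maps $j_t$ depend only on the current pose and velocity, and each $j_t$ is an embedding of $\mathrm S^2$.*

*Proof.* Write $A(x)=A(0)+L(x)$ with $L$ linear. If $F(c)=0$, then $A(c)k(c)=0$, so
$$A(p)k(c)=L(p-c)k(c)=|p-c|\,L(\pi_c(p))k(c).\tag{4}$$
The unknown range appears only as a positive factor. Define
$$\iota_c(u)=\frac{L(u)k(c)}{|L(u)k(c)|}\in\mathrm S^{s-1}.\tag{5}$$
By property 3, the first three entries of $L(u)k(c)$ are those of $u$. Thus $\iota_c$ is well defined, and normalising the first three entries gives a smooth left inverse. It is therefore an embedding.

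Let $b(t)=I+(k(x(t))-e_1)e_1^\top$. Since $k_1=1$, this matrix is invertible and satisfies $be_1=k$ and $b\dot k=\dot k$. For $X(t)=A(p)b(t)$ we obtain
$$\dot X=X\,\dot k\,e_1^\top,\qquad X\cdot e_1=\iota_{x(t)}\big(R(t)y(t;p)\big),$$
where the second identity is (4). Take $\sigma(p)=A(p)b(0)$, $y^\circ=e_1$ and $j_t(y)=\iota_{x(t)}(R(t)y)$. ∎

In this model, locating a landmark becomes the problem of estimating a homography $A(p)$ from the point correspondences $k(c)\mapsto\iota_c(\pi_c(p))$.

### 4.2 Planes and Quadrics

Smaller groups are available in low degree.

**Proposition 4.3.** *If $C$ lies in a union of $q$ planes, there is an exact lift with group $\mathbb R^{3q}$ on the complement of that union. For a path in one plane, there is a linear observed model with group $\mathbb R^3$ on the complement of the plane.*

*Proof.* For one plane, choose coordinates in which it is $\{x_3=0\}$, and put $\sigma(p)=(p_1,p_2,1)/p_3$. For $c$ in the plane, let $X\in\mathbb R^3$ act on $\mathbb R^2$ by adding $(X_1-c_1X_3,\,X_2-c_2X_3)$. Then (3) holds with $a_c=0$ and $\iota_c(u)=(u_1,u_2)/u_3$. For $q$ planes take the product, and for each $c$ use a factor whose plane contains $c$.

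Along a path in one plane, $X=(p_1-x_1,p_2-x_2,1)/p_3$ satisfies the linear system $\dot X=-X_3(\dot x_1,\dot x_2,0)$, with output $(X_1,X_2)$. ∎

**Proposition 4.4.** *Let $F(x)=\bar x^\top Q\bar x$, where $Q$ is symmetric of rank $\varrho\ge2$, and suppose that the path lies in $\{F=0\}$. Assume that $F(p)\ne0$ and $\bar p^\top Q\bar c\ne0$ for all $p\in D$ and $c\in C$. Then there is a linear observed model on $D$ with group*
$$\mathbf G=\{X\in\mathbf{GL}(4)\mid X^\top QX=Q,\ X|_{\ker Q}=\mathrm{id}\}.$$
*Its dimension is $6$ if $\varrho\ge3$ and $5$ if $\varrho=2$.*

The second assumption excludes lines of sight tangent to the quadric. Both assumptions hold for all landmarks inside a sphere or a circular cylinder.

*Proof.* In a basis adapted to $\ker Q$, one finds $\dim\mathbf G=\varrho(\varrho-1)/2+\varrho(4-\varrho)$. Let $\mathbf G$ act on $\mathbb{RP}^3$, and let $\sigma(p)\in\mathbf G$ be the reflection
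$$\sigma(p)=I-2\,\bar p\,\bar p^\top Q/F(p).$$
Write $p=c+ru$ with $|u|=1$, and put $\tilde u=(u,0)$, $\beta=\tilde u^\top Q\bar c$ and $\kappa=\tilde u^\top Q\tilde u$. Then $\bar p^\top Q\bar c=r\beta\ne0$ and $F(p)=2r\beta+r^2\kappa$. Hence
$$F(p)\,\sigma(p)\bar c=r^2(\kappa\bar c-2\beta\tilde u).$$
Thus (3) holds with $a_c=[\bar c]$ and $\iota_c(u)=[\kappa\bar c-2\beta\tilde u]$. Projection from $[\bar c]$ recovers $[u]$, so $\iota_c$ is an immersion.

Fix $p_*\in D$, and solve $\dot b=Wb$ with $b(0)=I$ and
$$W=\frac{(\dot{\bar x}\,\bar p_*^\top-\bar p_*\dot{\bar x}^\top)Q}{\bar p_*^\top Q\bar x}\in\mathfrak g.$$
Since $\dot{\bar x}^\top Q\bar x=0$, we have $W\bar x=\dot{\bar x}$, and so $b(t)\bar x(0)=\bar x(t)$. The state $X=\sigma(p)b(t)$ satisfies $\dot X=Xb^{-1}\dot b$. It gives the model with $y^\circ=[\bar x(0)]$ and $j_t(y)=\iota_{x(t)}(R(t)y)$. ∎

## 5 Lower Bounds

Throughout this section, $\sigma$ is an exact lift of dimension $m$ over $(C,D)$, with left-trivialised derivative $\theta$. Fix $p_0\in D$ and an open ball $B\subset D$ centred at $p_0$.

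Let $\mathfrak h_c$ be the Lie algebra of the stabiliser of $a_c$. The derivative of the left side of (3) in direction $v$ vanishes exactly when $\theta_p(v)\in\mathfrak h_c$. Since $\iota_c$ is an immersion,
$$\theta_p(v)\in\mathfrak h_c\iff v\in\mathbb R(p-c),\qquad p\in D,\ c\in C.\tag{6}$$

Let $\mathfrak k\subset\mathfrak g$ be the subalgebra generated by all $\theta_p(v)$ with $p\in B$ and $v\in\mathbb R^3$. For every $c\in\mathbb R^3$, whether or not it is a camera position, let $\mathfrak l_c\subset\mathfrak k$ be the subalgebra generated by
$$\{\theta_p(p-c)\mid p\in B\}.$$

### 5.1 Necessity of an Algebraic Surface

**Lemma 5.1.** *One has $\mathfrak l_c\ne\mathfrak k$ for every $c\in C$, whereas $\mathfrak l_{p_0}=\mathfrak k$.*

*Proof.* For $c\in C$, (6) gives $\mathfrak l_c\subset\mathfrak h_c$ and $\mathfrak k\not\subset\mathfrak h_c$.

Let $\mathbf H$ be the connected Lie subgroup with Lie algebra $\mathfrak l_{p_0}$. For $p\in B$, the curve $Y(\tau)=\sigma(p_0)^{-1}\sigma(p_0+\tau(p-p_0))$ solves
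$$Y'=Y\,\theta_{p_0+\tau(p-p_0)}(p-p_0),\qquad Y(0)=\mathrm{id}.$$
The coefficient is smooth in $(\tau,p)$. It lies in $\mathfrak l_{p_0}$ for $0<\tau\le1$ by definition, and at $\tau=0$ by continuity. Solving the equation in $\mathbf H$ shows that $\sigma(p_0)^{-1}\sigma$ is a smooth map from $B$ to $\mathbf H$. Its left-trivialised derivative is $\theta$, which therefore takes values in $\mathfrak l_{p_0}$. ∎

**Theorem 5.2.** *If an exact lift of dimension $m$ exists over $(C,D)$ and $p_0\in D$, then some real polynomial of degree at most $m(m+1)/2$ vanishes on $C$ and not at $p_0$.*

*Consequently, for a camera path and a point $p_0$, the following are equivalent:*

1. *A linear observed model exists on a neighbourhood of $p_0$.*
2. *An exact lift exists on a neighbourhood of $p_0$.*
3. *Some real polynomial vanishes along the path and not at $p_0$.*

*Proof.* The plan is to choose a basis of $\mathfrak l_{p_0}$ consisting of brackets, and then move the centre from $p_0$ to $c$. The determinant of the moved basis is the required polynomial.

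Let $r=\dim\mathfrak k$, so that $1\le r\le m$. Put
$$\mathcal B_1=\operatorname{span}\{\theta_p(p-p_0)\mid p\in B\},\qquad \mathcal B_{j+1}=\mathcal B_j+[\mathcal B_1,\mathcal B_j].$$
These spaces increase strictly until they reach $\mathfrak l_{p_0}$, which equals $\mathfrak k$ by Lemma 5.1. Hence $\mathfrak k$ has a basis $\xi_1,\dots,\xi_r$ in which $\xi_i$ is an iterated bracket of at most $i$ elements of the form $\theta_p(p-p_0)$.

In each bracket replace every $\theta_p(p-p_0)$ by $\theta_p(p-c)$, keeping the points $p$ fixed. The result $\xi_i(c)$ lies in $\mathfrak l_c$ and is polynomial in $c$ of degree at most $i$. Define
$$F(c)=\det\big(\xi_1(c),\dots,\xi_r(c)\big)$$
in a fixed basis of $\mathfrak k$. Then $\deg F\le r(r+1)/2$ and $F(p_0)\ne0$. For $c\in C$, all columns lie in the proper subspace $\mathfrak l_c$, so $F(c)=0$.

This proves the first assertion and (2) ⇒ (3). Lemma 3.3 gives (1) ⇒ (2), and Theorem 4.2 gives (3) ⇒ (1). ∎

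The obstruction also applies to discrete camera frames. For any $m$, a sufficiently large generic finite set lies on no surface of degree at most $m(m+1)/2$, and so admits no exact lift of dimension $m$.

### 5.2 Dimension of the Group

**Theorem 5.3.** *Suppose that the real polynomials vanishing on $C$ are exactly the multiples of one polynomial $F$ of degree $d\ge1$. Then every exact lift over $(C,D)$ has dimension $m\ge2d+1$.*

*Proof.* We first find a line through $p_0$ carrying $d$ possibly complex points that behave like camera positions. Each then contributes a different pole to a $\mathfrak k_{\mathbb C}$-valued function taken modulo a subalgebra, and independence of these poles bounds the dimension.

By Theorem 5.2, $F(p_0)\ne0$. Taking real and imaginary parts shows that the complex polynomials vanishing on $C$ are also the multiples of $F$. Thus $F$ is square-free over $\mathbb C$, and $C$ is Zariski dense in $Z=\{F=0\}\subset\mathbb C^3$.

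Extend $\theta_p$ complex linearly, and define $\mathfrak l_c\subset\mathfrak k_{\mathbb C}$ for $c\in\mathbb C^3$ by the same generators as before. Call $c$ *good* if the image of $\theta_{p_0}$ in $\mathfrak k_{\mathbb C}/\mathfrak l_c$ has complex dimension two. Every $c\in C$ is good, by (6) and the inclusions $\theta_{p_0}(p_0-c)\in\mathfrak l_c\subset(\mathfrak h_c)_{\mathbb C}$.

The affine maps $c\mapsto\theta_p(p-c)$ span a finite-dimensional space, and brackets of length at most $m$ span $\mathfrak l_c$. Goodness is therefore a condition on the ranks of two matrices with polynomial entries, so the good set is constructible. Its intersection with $Z$ is dense in $Z$, and hence contains a dense Zariski open subset. The remaining points of $Z$ lie in an algebraic subset $Z'\subset Z$ of dimension at most one.

Enlarge $Z'$ by the points of $Z$ where $(x-p_0)^\top\nabla F=0$. Its dimension is still at most one. Otherwise, since $F$ is square-free, an irreducible factor $F_1$ would divide $(x-p_0)^\top\nabla F_1$. It would then be homogeneous in $x-p_0$ and would vanish at $p_0$.

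Fix $c_0\in C$. Choose a real vector $v$ such that the complex line $p_0+\mathbb Cv$ misses $Z'$, the leading form of $F$ is non-zero at $v$, and $v\notin\mathbb R(p_0-c_0)$. This is possible because the excluded vectors lie in a proper algebraic subset of $\mathbb C^3$. The line meets $Z$ in $d$ distinct good points $c_j=p_0+\tau_jv$, with $\tau_j\ne0$. Write $\mathfrak l_j=\mathfrak l_{c_j}$.

For small real $\tau$ and $w\in\mathbb R^3$, put
$$\xi(\tau)=\theta_{p_0+\tau v}(v),\qquad \eta(\tau)=\theta_{p_0+\tau v}(w).$$
Since $(\tau-\tau_j)\xi(\tau)$ is a generator of $\mathfrak l_j$, we have $\xi(\tau)\in\mathfrak l_j$ for every $j$. Differentiating $\theta_p(p-c_j)\in\mathfrak l_j$ in direction $w$ and using (2) gives
$$(\tau-\tau_j)\big(\eta'+[\xi,\eta]\big)+\eta\in\mathfrak l_j.\tag{7}$$
Let $S(\tau)$ solve $S'=S\operatorname{ad}_\xi$ with $S(0)=I$. It preserves every $\mathfrak l_j$. By (7), the derivative of $(\tau-\tau_j)S\eta$ lies in $\mathfrak l_j$, and hence
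$$S(\tau)\eta(\tau)\equiv\frac{\tau_j}{\tau_j-\tau}\,\theta_{p_0}(w)\pmod{\mathfrak l_j}.\tag{8}$$

Consider the natural linear map $\Psi:\mathfrak k_{\mathbb C}\to\bigoplus_j\mathfrak k_{\mathbb C}/\mathfrak l_j$. The $d$ functions $\tau_j/(\tau_j-\tau)$ are linearly independent, so their vectors of values span $\mathbb C^d$. By (8), for each $j$ and $w$, the image of $\Psi$ contains the element with $j$th component $\theta_{p_0}(w)+\mathfrak l_j$ and all other components zero. Each $c_j$ is good, so $\operatorname{rank}\Psi\ge2d$.

Finally, $\ker\Psi$ contains $\xi(0)$, which is non-zero by (6) applied to $c_0$. Therefore $m\ge2d+1$. ∎

Proposition 4.3 attains this bound for a plane, and Proposition 4.4 is within one of it for spheres and circular cylinders with interior landmarks.

### 5.3 Structure of the Group

A *cocycle* with values in a $\mathfrak k$-module $\mathcal V$ is a linear map $\varphi:\mathfrak k\to\mathcal V$ satisfying
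$$\varphi([\xi,\eta])=\xi\cdot\varphi(\eta)-\eta\cdot\varphi(\xi).$$
Its kernel is a subalgebra.

**Lemma 5.4.** *Suppose that $\mathfrak k$ contains no copy of $\mathfrak{sl}_2(\mathbb R)$. There is a finite-dimensional $\mathfrak k$-module $\mathcal V$ such that every proper subalgebra lies in the kernel of some non-zero cocycle with values in $\mathcal V$.*

*Proof.* The quotient $\mathfrak s=\mathfrak k/\operatorname{rad}\mathfrak k$ is compact, so it has an invariant inner product. Let $\mathcal V$ be the direct sum of $\operatorname{End}(\mathfrak s)$ and the composition factors of the adjoint module $\mathfrak k$. It suffices to treat a maximal proper subalgebra $\mathfrak m$. Let $\mathfrak n$ be the largest ideal of $\mathfrak k$ contained in $\mathfrak m$.

Suppose first that $\mathfrak k/\mathfrak n$ has a non-zero abelian ideal, and choose a minimal one, $\mathfrak a/\mathfrak n$. Maximality gives $\mathfrak m+\mathfrak a=\mathfrak k$. The intersection $\mathfrak m\cap\mathfrak a$ is normalised by both $\mathfrak m$ and $\mathfrak a$, so it equals $\mathfrak n$. Projection onto $\mathfrak a/\mathfrak n$ along $\mathfrak m/\mathfrak n$ then defines a cocycle with kernel $\mathfrak m$. The module $\mathfrak a/\mathfrak n$ is irreducible, so by the Jordan–Hölder theorem it is isomorphic to a summand of $\mathcal V$.

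Otherwise $\mathfrak k/\mathfrak n$ is semisimple, and $\operatorname{rad}\mathfrak k\subset\mathfrak m$. Let $\Pi\in\operatorname{End}(\mathfrak s)$ be the orthogonal projector onto the image of $\mathfrak m$. Then $\varphi(\xi)=[\operatorname{ad}_\xi,\Pi]$ is a cocycle. Since $\operatorname{ad}_\xi$ is skew-symmetric on $\mathfrak s$, the kernel of $\varphi$ is the normaliser of $\mathfrak m$. If $\varphi$ were zero, then $\mathfrak m=\mathfrak n$, and maximality would make $\mathfrak k/\mathfrak n$ one-dimensional. This contradicts semisimplicity. ∎

**Theorem 5.5.** *A non-empty set $C$ admits an exact lift, on some non-empty open set and with a Lie algebra containing no copy of $\mathfrak{sl}_2(\mathbb R)$, if and only if $C$ lies in finitely many planes.*

*Proof.* Sufficiency is Proposition 4.3. For necessity, take $\mathcal V$ from Lemma 5.4, and denote the representation by $\rho$. By (2), there is a smooth map $S:B\to\mathbf{GL}(\mathcal V)$ with $\partial_vS=S\rho(\theta(v))$. For any cocycle $\varphi$,
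$$\partial_v\big(S\varphi(\theta(w))\big)-\partial_w\big(S\varphi(\theta(v))\big)
=S\varphi\big([\theta(v),\theta(w)]+\partial_v\theta(w)-\partial_w\theta(v)\big)=0.$$
Hence there is a unique $g_\varphi:B\to\mathcal V$ with $g_\varphi(p_0)=0$ and $\partial_vg_\varphi=S\varphi(\theta(v))$. It depends linearly on $\varphi$, so these functions form a finite-dimensional space.

Let $c\in C$. By Lemmas 5.1 and 5.4, some non-zero cocycle $\varphi$ vanishes on $\mathfrak l_c$. Then $\mathrm Dg_\varphi(p)[p-c]=0$ on $B$. Moreover, $g_\varphi$ is not constant, because the values of $\theta$ generate $\mathfrak k$ and cannot all lie in the proper subalgebra $\ker\varphi$. Lemma A.1 now places $C$ in finitely many planes. ∎

The Lie algebras of $\mathbf{SE}_{n+1}(3)$, $\mathbf{VSLAM}_n(3)$ and $\mathbf{Sim}(3)$ have compact semisimple quotients, so they contain no copy of $\mathfrak{sl}_2(\mathbb R)$. This remains true after taking products, tangent groups, or extensions by solvable groups. Theorem 5.5 applies to all of them.

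## 6 Observer Design

Assume that the camera moves on a known surface $\{F=0\}$ and that $F(p_i)\ne0$ for each landmark. Take $A$ and $k$ from Lemma 4.1 and $\iota$ from (5). Define the known signals
$$a=\frac{k(x)}{|k(x)|},\qquad z_i=\iota_x(Ry_i),$$
so that $z_i=A(p_i)\cdot a$. For a gain $\gamma>0$, the observer state $\hat X_i\in\mathbf{GL}(s)$ evolves by
$$\dot{\hat X}_i=\gamma\,\hat X_i\,\Pi_a\delta_i\,a^\top,\qquad \delta_i=\hat X_i^{-1}\cdot z_i.\tag{9}$$
The landmark estimate has coordinates $\hat p_{i,j}=-(\hat X_i)_{j1}/(\hat X_i)_{j,j+1}$, for $j=1,2,3$, wherever the denominators are non-zero.

**Theorem 6.1.** *Under these assumptions, solutions of (9) exist for all time. Every error $E_i=\hat X_i^{-1}A(p_i)$ satisfies the same equation*
$$\dot E=-\gamma\,\Pi_a\frac{Ea}{|Ea|}\,a^\top E.\tag{10}$$
*Suppose also that there are $T,\mu>0$ such that*
$$\int_t^{t+T}|\Pi_aMa|^2\,\mathrm d\tau\ge\mu|M|^2\tag{11}$$
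*for all $t\ge0$ and all traceless $M$. Then $I$ is a locally exponentially stable equilibrium of (10) on $\mathbf{SL}(s)$. The neighbourhood and rate depend only on $\gamma$ and the signal $a$. If a positive multiple of $E_i(0)$ lies in that neighbourhood, then $\hat p_i$ is eventually defined and converges exponentially to $p_i$.*

*Proof.* The bound $|\hat X_i^{-1}\dot{\hat X}_i|\le\gamma$ keeps $\hat X_i$ and its inverse bounded on finite intervals. Equation (10) follows from $\delta_i=E_i\cdot a$. It is invariant under positive scaling of $E$, and it preserves $\det E$ because $a^\top\Pi_a=0$.

Write $E=\exp M$ with $M$ small and traceless. Uniformly in time,
$$\dot M=-\gamma\,\Pi_aMaa^\top+O(|M|^2).$$
The map $M\mapsto\Pi_aMaa^\top$ is an orthogonal projector with quadratic form $|\Pi_aMa|^2$. A linear system $\dot M=-K(t)M$, with $K$ continuous, bounded, symmetric and positive semi-definite, is uniformly exponentially stable if $\int_t^{t+T}K$ is uniformly positive definite [18]. By (11) this applies to the linearisation, and local exponential stability follows.

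Thus $\hat X_i$ converges exponentially to a positive multiple of $A(p_i)$. Property 3 of Lemma 4.1 gives the claim for $\hat p_i$. ∎

Condition (11) holds on any periodic path along which the entries of $k$ are linearly independent. Indeed, if the integral over a period vanishes, then $Ma(t)=\lambda(t)a(t)$. The eigenvalue $\lambda(t)$ is continuous and takes finitely many values, so it is constant. Hence $M$ is scalar and therefore zero. For a quadric with $s=4$, this covers every non-planar periodic path.

The observer uses neither a barrier function nor range bounds. Its stability result is local, whereas that of [1] is almost semi-global.

## 7 Examples

**Level flight.** In the simulation of [1], the camera follows a horizontal circle above the landmarks. Proposition 4.3 gives a linear model with three states per landmark.

**Climbing turn.** A constant body velocity that combines turning and climbing produces a helix of non-zero radius and pitch. A polynomial vanishing on an arc vanishes on the whole helix by analyticity. It then has infinitely many zeros on each ruling of the supporting cylinder, so it vanishes on the cylinder and is a multiple of its equation. By Theorem 5.3 and Proposition 4.4, the least dimension of a model for the landmarks inside the cylinder is five or six. No arc lies in finitely many planes, so by Theorem 5.5 the Lie algebra of every model contains $\mathfrak{sl}_2(\mathbb R)$.

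**Free flight.** Let $x(t)=(\sin t,\sin\sqrt2\,t,\sin\sqrt3\,t)$. This path is analytic and, by Kronecker's theorem, dense in a cube. No non-zero polynomial vanishes on any of its arcs. By Theorem 5.2, it has no linear observed model of any finite dimension, however short the time interval and however small the open set of landmarks.

## 8 Conclusion

For unrestricted camera motion, no finite-dimensional enlargement or replacement of $\mathbf{VSLAM}_n(3)$ has both group-affine kinematics and equivariant bearings. With additional states and pose-dependent output coordinates, the two properties can be combined exactly when the camera stays on an algebraic surface. Paths that do not lie in finitely many planes require a non-compact semisimple factor. Under the hypothesis of Theorem 5.3, the least dimension lies between $2d+1$ and $25(d+1)^3$. Its growth for a generic surface of degree $d$ is not determined here.

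## Appendix A: Functions Constant Along Lines of Sight

**Lemma A.1.** *Let $\mathcal W$ be a finite-dimensional space of smooth vector-valued functions on a ball $B\subset\mathbb R^3$. Suppose that for each $c\in C$ there is a non-constant $g_c\in\mathcal W$ with $\mathrm Dg_c(p)[p-c]=0$ on $B$. Then $C$ lies in finitely many planes.*

*Proof.* Suppose otherwise, and let $N=\dim\mathcal W$. Choose inductively $3N+1$ points of $C$ with no four coplanar. Any four of the corresponding vectors $\bar c$ are linearly independent.

Select a subset $J_1$ of these points whose functions form a basis of the span of all $3N+1$ functions. Remove it, and select $J_2$ from the remaining points in the same way. Repeat once more to obtain $J_3$. At least one point $c$ is left, and $g_c$ lies in the span of $\{g_b\mid b\in J_i\}$ for each $i=1,2,3$.

Extend each function to the open convex cone $\{\lambda\bar p\mid\lambda>0,\ p\in B\}$ by $\tilde g(\lambda\bar p)=g(p)$. The hypothesis becomes the constant-coefficient equation $\partial_{\bar b}\tilde g_b=0$. These operators commute, so $\tilde g_c$ is annihilated by
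$$\partial_{\bar c},\qquad\prod_{b\in J_1}\partial_{\bar b},\qquad\prod_{b\in J_2}\partial_{\bar b},\qquad\prod_{b\in J_3}\partial_{\bar b}.$$

A common complex zero of the four symbols is annihilated by four linearly independent vectors, and so is the origin. By Hilbert's Nullstellensatz, the ideal of the symbols contains all monomials of some degree. Hence all derivatives of $\tilde g_c$ of that order vanish, and $\tilde g_c$ is a polynomial. It is homogeneous of degree zero, so it is constant. This is a contradiction. ∎
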